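# Causal Rate-Constrained Sampling of the Wiener Process over a Noisy Channel with a Clockless Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder watches a $d$-dimensional Wiener process and sends bits over a binary-input discrete memoryless channel of capacity $C>0$ nats. It transmits at stopping times of its choice, $R$ times per second on average. Transmission is instantaneous and bursts are allowed. The decoder has no clock: like the sign-of-innovation decoder of Guo and Kostina, it forms its real-time estimate from the string received so far.

We determine the minimum mean-square error up to absolute constant factors, for every $d$, every $R$ and every such channel. With noiseless feedback it is of order $\frac dR\left(\frac{d}{2C}\right)^{d/(d+2)}$, and this expression is asymptotically exact as $d\to\infty$, uniformly over channels. Without feedback it is of order $\frac dR\left(\frac{d+d^{-1}\ln(1/C)}{C}\right)^{d/(d+2)}$. For a scalar source and $C\to0$, the error thus grows as $C^{-1/3}$ with feedback, whereas deterministic sampling forces growth of at least $C^{-1}$. We also determine the error, up to constants depending on $d$, when the decoder has a clock of period at least $1/R$, and we apply the feedback result to impulse control.

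**Index Terms:** Causal joint source-channel coding, event-triggered sampling, timing information, feedback.

## I. Introduction

### A. System Model

The source is a standard Wiener process $\{W_t\}_{t=0}^T$ in $\mathbb R^d$ with $W_0=0$. At stopping times $0\le\tau_1\le\tau_2\le\cdots$, which may coincide, the encoder puts bits $X_1,X_2,\dots$ into a memoryless channel. The outputs $Y_1,Y_2,\dots$ arrive without delay. Let $N_t$ count the symbols sent up to time $t$. The decoder's estimate is

$$\hat W_t=g(Y_1,\dots,Y_{N_t}).\tag{1}$$

We call such a decoder *clockless*. It reacts to each symbol at once and may have unlimited memory, but it cannot measure the time between symbols. The rate and mean-square error (MSE) constraints are

$$\frac1T\,\mathbb E N_T\le R,\qquad \frac1T\,\mathbb E\int_0^T|W_t-\hat W_t|^2dt\le D.\tag{2}$$

We seek the smallest $D$ compatible with $R$.

### B. Literature Review

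Åström and Bernhardsson [3] showed that threshold sampling of the Wiener process outperforms periodic sampling. Nar and Başar [4] treated vector processes, Sun et al. [5] random delays, and Pan et al. [6] packet losses. In these works a delivered packet carries a real number.

Guo and Kostina [1] counted bits instead. For $d=1$ and a noiseless channel, they showed that the sign-of-innovation (SOI) code is optimal, with MSE $\frac1{6R}$. This is below Berger's limit for non-causal block codes [7], because the transmission times are informative. Their sequel [2] names noisy digital channels as an open direction.

When transmission times are deterministic, the channel carries at most $RC$ nats per second. Causal rate-distortion theory [8]–[11] then gives

$$D\ge \frac{d^2}{2RC}.\tag{3}$$

This argument does not cover event-triggered codes, whose timing also carries information [12], [13]. Cuvelier et al. [11] obtained lower bounds for vector sources when transmissions are confined to a time grid. Their bound becomes vacuous as the grid is refined.

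A decoder that reads time stamps exactly has, in effect, a second channel that is noiseless and has infinite capacity. The effect of channel noise is therefore best studied with that reading limited. The SOI decoder only adds up the signs it receives, so it already has the form (1). Operation without a clock is also a main motivation for event-driven converters [14].

### C. Contribution

We determine the optimal MSE of clockless codes up to absolute constants, with and without feedback, in every dimension and for every binary-input discrete memoryless channel of positive capacity. With feedback we also find the exact constant as $d\to\infty$. We do not determine the constant in a fixed dimension. The achievability proofs use bursts of symbols, which (2) permits.

The main step is a converse that allows arbitrary real-valued transmission times. Once the channel outputs are fixed, a clockless decoder is a list of points, and the encoder can only choose when to move down the list. We limit what this achieves through an energy inequality for occupation measures. The inequality is a Brownian relative of the energy arguments of Paterson et al. [15] for maximum overhang, and of Florescu et al. [16], who showed that moving mass a distance $n$ in $\mathbb Z^d$ takes order $n^{d+2}$ toppling moves.

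We also use known tools: backspacing and tree codes [17], [18], and an entropy-power recursion as in [10].

### D. Paper organization

Section II defines the codes. Section III states the main results and Section IV proves them. Section V treats a coarse clock, and Section VI treats control. Lemmas 1–5 are proved in the Appendix.

### E. Notations

We write $y^k=(y_1,\dots,y_k)$ and $\varepsilon_t=W_t-\hat W_t$. Information is measured in nats. The closed ball of radius $r$ about $z$ is $\mathcal B(z,r)$, and $\mathcal B_r=\mathcal B(0,r)$. A $\rho$-*net* of a set is a finite set within distance $\rho$ of each of its points. The symbol $\|\cdot\|$ denotes the $L^2(\mathbb R^d)$ norm. The relations $\lesssim,\gtrsim,\asymp$ hide positive absolute constants, and a subscript $d$ lets the constants depend on $d$.

## II. Distortion-rate functions

### A. Encoding and decoding policies

The channel has inputs $\{0,1\}$, an arbitrary finite output alphabet, transition laws $P_0,P_1$, and capacity $C\in(0,\ln2]$.

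**Definition 1** (An $(R,D,T)$ clockless code). An *encoding policy with feedback* assigns to each $k\ge1$ and each output string $y^{k-1}$:

- a stopping time $\tau_k(y^{k-1})\in[0,\infty]$ of $W$, with $\tau_k(y^{k-1})\le\tau_{k+1}(y^k)$;
- a bit $X_k(y^{k-1})$ determined by $W$ up to that time.

The policy is *without feedback* if neither depends on $y^{k-1}$. Given $W$ and $Y^{k-1}$, the output $Y_k$ has law $P_{X_k}$. This defines $Y_k$ even for symbols that are never sent.

A *decoding policy* is a map $g$ from finite strings to $\mathbb R^d$, used as in (1). Both policies may depend on a shared random seed independent of the source and the channel noise. Together they must satisfy (2).

A decoder with a *clock of period $\Delta$* may also use $\lfloor t/\Delta\rfloor$ and the readings $\lfloor\tau_k/\Delta\rfloor$, $k\le N_t$. We identify $\Delta=\infty$ with the clockless case.

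### B. Operational distortion-rate functions

**Definition 2.** The distortion-rate function with feedback is

$$D_{\rm fb}(R)=\limsup_{T\to\infty}\ \inf\{D:\text{ an }(R,D,T)\text{ clockless code with feedback exists}\}.$$

The function $D_{\rm nf}(R)$ is defined likewise without feedback. The functions $D^\Delta_{\rm fb}(R)$ and $D^\Delta_{\rm nf}(R)$ are their counterparts with a clock of period $\Delta$.

## III. Main Results

Put

$$\Lambda_{\rm fb}=\frac dC,\qquad \Lambda_{\rm nf}=\frac1C\left(d+\frac1d\ln\frac1C\right).$$

**Theorem 1.** For every $d\ge1$, every $R>0$ and every binary-input discrete memoryless channel with $C>0$,

$$D_{\rm fb}(R)\asymp\frac dR\left(\frac d{2C}\right)^{\frac d{d+2}}.\tag{4}$$

The ratio of the two sides tends to $1$ as $d\to\infty$, uniformly in $R$ and in the channel.

*Proof.* Sections IV-B, IV-C and IV-E.

**Theorem 2.** Under the same assumptions,

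$$D_{\rm nf}(R)\asymp\frac dR\,\Lambda_{\rm nf}^{\frac d{d+2}}.\tag{5}$$

*Proof.* Sections IV-B and IV-D.

For the scalar source of [1], the results compare with (3) as follows.

| Code | $R\cdot D$ |
|---|---|
| Deterministic transmission times | at least $1/(2C)$ |
| Event-triggered and clockless, without feedback | $\asymp\left(\frac1C\ln\frac eC\right)^{1/3}$ |
| Event-triggered and clockless, with feedback | $\asymp C^{-1/3}$ |

As $C\to0$, event triggering gains an unbounded factor although the decoder never reads a time stamp. Feedback gains a further unbounded factor although it does not change capacity.

For a fixed channel with feedback, the gain over (3) disappears as $d\to\infty$. On the noiseless channel, where feedback is redundant, the optimal clockless MSE is $(1+o(1))\,d^2/(2R\ln2)$. This is $\pi^2/4$ times Berger's limit. For clockless decoders, the advantage over non-causal coding found in [1] is thus confined to bounded dimension.

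The exponent has a simple explanation. About $d/C$ symbols locate the source within a window of radius $r$. To track within radius $\rho$ inside that window, the decoder steps through a list of $(r/\rho)^d$ points, and the encoder stops it at the right one. About $(r/\rho)^2$ passes are needed before the source leaves the window. The two costs balance when $(r/\rho)^{d+2}\approx d/C$.

## IV. Proofs of the Main Results

### A. Preliminary lemmas

Let $B=\sum_y\sqrt{P_0(y)P_1(y)}$ and $\bar P=(P_0+P_1)/2$. Let $Q^*$ be the capacity-achieving output law, so that $\mathrm{KL}(P_x\|Q^*)\le C$ for $x=0,1$.

**Lemma 1.** For $x=0,1$, we have $C\le\chi^2(P_x\|\bar P)\le2(1-B)\le4C$.

*Proof.* Appendix A.

The next lemma restarts a code at a fixed time.

**Lemma 2.**

(i) Fix $u$, $k$ and $y^k$. In a clockless code, condition on the seed, on $\{W_t\}_{t\le u}$, on $Y^k=y^k$, and on either $N_u=k$ or $N_u\ge k$. Then $W_{u+\cdot}-W_u$ is a Wiener process. The symbols after the $k$-th, with time stamps $(\tau_i-u)_+$, form a clockless code for it. This code uses feedback only if the original does.

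(ii) Suppose an $(R,D,T)$ code exists with clock period $\Delta\le\infty$, and let $S\le\min\{T,\Delta\}$. Then a clockless $(\lambda R,\lambda D,S)$ code of the same feedback type exists with $\lambda=4$. If $\Delta=\infty$, one may take $\lambda=T/(S\lfloor T/S\rfloor)$.

*Proof.* Appendix B.

All the converses rest on the following energy inequality.

**Lemma 3.** Let $\xi$ be a Wiener process with respect to some filtration, and let $\xi_0$ have a density $f\in L^2$. For stopping times $0=\sigma_0\le\sigma_1\le\cdots\le s$, put

$$\mu_k(A)=\mathbb E\int_{\sigma_k}^{\sigma_{k+1}}1\{\xi_t\in A\}\,dt.$$

These measures have densities in the Sobolev space $H^1$, and

$$\sum_k\|\nabla\mu_k\|^2\le4s\|f\|^2.\tag{6}$$

*Proof.* Appendix C.

Fix the absolute constants $\eta=1/20$, $a=2e^{2/\eta}$ and $b=3a^6$. For $s>0$ and $K\ge1$, define

$$\delta(s,K)=\frac sb\,K^{-2/(d+2)}.$$

**Lemma 4.** Let $t$ be uniform on $[s,2s]$ and independent of everything else. Let $\mathcal K$ be a fixed set of at most $K$ nonnegative integers.

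(i) If $z_0,z_1,\dots$ are fixed points and $N$ counts a nondecreasing sequence of stopping times of $W$, then

$$\mathbb P\big[N_t\in\mathcal K,\ |W_t-z_{N_t}|^2\le d\,\delta(s,K)\big]\le2a^{-d}\le\eta.$$

(ii) If $\mathcal K\subset[0,d/C]$, then every clockless code, with or without feedback, satisfies

$$\mathbb P\big[N_t\in\mathcal K,\ |\varepsilon_t|^2\le d\,\delta(s,K)\big]\le\eta.$$

*Proof.* Appendix D.

The last lemma says that a fixed decoder can track well from only a small volume of starting points.

**Lemma 5.** Let $d\ge3$ and $s,\delta>0$, and fix a clockless decoder. For each $x\in\mathbb R^d$, choose measurably an encoding policy for the source $x+W$. It may use feedback and private randomness. With $t$ independent and uniform on $[0,s]$, put

$$v(x)=\mathbb E\exp\left(-\frac{|x+W_t-\hat W_t|^2}{8\delta}-3CN_t\right).$$

Then

$$\int v(x)^4dx\le\Gamma\triangleq\frac{16\delta}{sC}(2\pi\delta)^{d/2}.$$

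*Proof.* Appendix E.

### B. Achievability in Theorems 1 and 2

**The code.** Fix $r,\rho>0$ and $\gamma\in(0,3/4]$, and put $\theta=\sqrt{1-\gamma}$. Let $\mathcal V\ni0$ be a $\theta r$-net of $\mathcal B_r$, let $\mathcal Z$ be a $\theta\rho$-net of $\mathcal B_r$, and let $q=\lceil4r^2/(\gamma\rho)^2\rceil$.

The symbol stream is divided into frames of fixed length. A frame has a *header* of $n$ symbols and a *body* of $q|\mathcal Z|$ symbols. The body positions are labeled by $q$ successive passes through $\mathcal Z$. If $\rho\ge r$, the body is omitted.

Headers convey a point $A$, the *anchor*, which is initially $0$. At a body position labeled $z$, the decoder outputs $A+z$, whatever symbol it receives. Elsewhere it outputs $A$. The encoder proceeds as follows.

1. At the start of a frame, it finds the $v\in\mathcal V$ nearest to $W_t-A$. It replaces $A$ by $A+v$ and describes $v$ in the header.
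2. It advances to a label $z$ in the first pass with $|W_t-A-z|\le\theta\rho$, and waits. Whenever $|W_t-A-z|$ reaches $\rho$, it advances to such a label in the next pass.
3. When $|W_t-A|$ reaches $r$, or a pass is needed and none remains, it finishes the body and starts a new frame.

Only waiting takes time. Hence $|\varepsilon_t|\le\rho$ whenever the decoder has the correct anchor.

Let $F$ be the number of frames started by time $T$. Let $F_1$ count the frames that have ended with $|W_t-A|=r$, and let $F_2$ count the waits that have ended with error $\rho$. Then $F\le1+F_1+F_2/q$.

The squared displacements of $W$ over disjoint stopping-time intervals in $[0,T]$ have expected sum at most $dT$. Each wait counted by $F_2$ requires a displacement of at least $(1-\theta)\rho\ge\gamma\rho/2$. Thus $\mathbb EF_2\le4dT/(\gamma\rho)^2$, and in the same way $F_1$ is finite.

Between frame starts, $|W_t-A|^2$ is a martingale plus a drift of $d$ per second. Frame starts never increase it, and $F_1$ of them decrease it by at least $\gamma r^2$. So $\mathbb EF_1\le dT/(\gamma r^2)$, and

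$$\mathbb EF\le1+\frac{(1+\gamma)\,dT}{\gamma r^2}.\tag{7}$$

**Headers with feedback.** The decoder keeps a stack of elements of $\mathcal V$ whose sum is its anchor. A header carries either "push $v$" or "pop", using a block code of maximal error probability $P_e<1/2$. Popping an empty stack has no effect.

The encoder knows the decoder's stack. While the stack is wrong, it sends the whole body and then another header, with the command that moves the stack toward the correct one. The number of commands still needed falls by one with probability at least $1-P_e$, and otherwise rises by at most one. Given $W$, each frame counted in (7) therefore takes at most $1/(1-2P_e)$ attempts on average. All attempts occur at the same instant, so $|\varepsilon_t|\le\rho$ at all times.

**Parameters for the constant-factor bounds.** Take $\gamma=3/4$ and use maximal separated subsets of $\mathcal B_r$ as nets. Then $|\mathcal V|\le5^d$. If $\rho<r$, then $|\mathcal Z|\le(5r/\rho)^d$ and $q\le9r^2/\rho^2$. With $\Lambda=\Lambda_{\rm fb}$ or $\Lambda_{\rm nf}$, set

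$$n=\lceil32\Lambda\rceil,\qquad r^2=\frac{10\,dn}{R},\qquad\rho=5r\,n^{-1/(d+2)}.$$

The body has at most $(5r/\rho)^{d+2}=n$ symbols, and $\rho^2\lesssim\frac dR\Lambda^{d/(d+2)}$. By (7), the rate constraint holds for large $T$ provided a frame takes at most two attempts on average.

With feedback, the Gilbert–Varshamov bound gives at least $e^{n/8}\ge6^d$ words at pairwise distance at least $n/4$. The Bhattacharyya bound and Lemma 1 give

$$P_e\le6^dB^{n/4}\le6^de^{-Cn/8}\le1/4.$$

This proves the upper bound in (4).

**Headers without feedback.** The seed attaches an independent uniform $n$-bit word to each finite sequence of elements of $\mathcal V$. The $j$-th header is the word attached to $(v_1,\dots,v_j)$. After each header, the decoder finds a maximum-likelihood sequence and uses its sum as the anchor.

Condition on $W$, which fixes the frames and their messages. At most $5^{d\ell}$ competing sequences branch off from the true one $\ell$ headers before the end. Each is at least as likely as the true sequence with probability at most $((1+B)/2)^{n\ell}\le e^{-Cn\ell/4}$. Each displaces the anchor by at most $2\ell r$. With $\vartheta=5^de^{-Cn/4}$, the mean-square anchor error is therefore at most $4r^2\sum_{\ell\ge1}\ell^2\vartheta^\ell$.

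Put $u=C\Lambda_{\rm nf}\ge d$. Since $32u/C\le n\le33u/C$,

$$\ln\frac1\vartheta\ge(8-\ln5)u\ge6u,\qquad \frac{2\ln n}{d+2}\le\frac23\ln(33u)+\frac2d\ln\frac1C\le6u.$$

So $\vartheta\le\min\{1/4,\,n^{-2/(d+2)}\}$, and the mean-square anchor error is at most $12r^2\vartheta\le\rho^2/2$. The MSE is at most $3\rho^2$, which proves the upper bound in (5).

**Parameters as $d\to\infty$.** All $o(1)$ terms below are uniform in $R$ and in the channel. We use two published results.

- Rogers [19]: for $d\ge9$ and $\lambda>1$, a ball of radius $\lambda$ can be covered by $O(d^{5/2}\lambda^d)$ unit balls.
- Feinstein [20]: let $\imath_1,\dots,\imath_n$ be the information densities of $n$ channel uses with i.i.d. inputs. For each $u>0$, some code with $M$ words has maximal error probability at most $\mathbb P[\sum\imath_k\le\ln M+u]+e^{-u}$.

Fix a small $\beta>0$, and mix the capacity-achieving input with the uniform input, giving the latter weight $\beta$. Then $(1-\beta)C\le\mathbb E\imath\le C$ and $z=e^\imath\le2/\beta$. Under the product of the input and output laws, $z\ln^2z$ has mean $\mathbb E\imath^2$ and $z\ln z-z+1$ has mean $\mathbb E\imath$. The ratio of these two functions is bounded on $[0,2/\beta]$, so $\operatorname{Var}\imath\le c_\beta C$.

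If $\ln M\le(1-3\beta)nC$, Chebyshev's inequality now gives

$$P_e\le \frac{c_\beta}{\beta^2nC}+e^{-\beta nC}.$$

As $M\to\infty$, a length $n=(1+o(1))\ln M/C$ therefore suffices for $P_e=o(1)$.

Take $\gamma=d^{-1/3}$ and use the nets of Rogers, adding $0$ to $\mathcal V$. Then $\ln(|\mathcal V|+1)\le(1+o(1))\gamma d/2$, so we may take $n=(1+o(1))\gamma d/(2C)$. The body has at most $(\kappa_dr/\rho)^{d+2}$ symbols, where $\kappa_d\to1$. Choose $\rho=\kappa_d\,r\,C^{1/(d+2)}$, so that the body has at most $1/C=o(n)$ symbols.

By (7), the feedback code meets the rate constraint with $r^2=(1+o(1))d^2/(2RC)$. Since $(d/2)^{2/(d+2)}\to1$,

$$D_{\rm fb}(R)\le\rho^2=(1+o(1))\frac dR\left(\frac d{2C}\right)^{\frac d{d+2}}.\qquad\blacksquare$$

### C. Converse in Theorem 1, up to a constant

For later use, we allow any clock period $\Delta\in[1/R,\infty]$. Put $L=\min\{d/C,R\Delta\}\ge1$ and $s=\eta L/(8R)$.

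For large $T$, Lemma 2 turns an $(R,D,T)$ code into a clockless $(4R,4D,2s)$ code. With $t$ uniform on $[s,2s]$, this code has $\mathbb EN_t\le\eta L$ and $\mathbb E|\varepsilon_t|^2\le8D$. Markov's inequality and Lemma 4(ii), with $\mathcal K=\{0,\dots,\lfloor L\rfloor\}$ and $K=2L$, give

$$1\le\eta+\eta+\frac{8D}{d\,\delta(s,2L)}.$$

Therefore

$$D\gtrsim\frac dR\min\{\Lambda_{\rm fb},R\Delta\}^{\frac d{d+2}}.\qquad\blacksquare\tag{8}$$

### D. Converse in Theorem 2

We show that, without feedback and for $\Delta\in[1/R,\infty]$,

$$D\gtrsim\frac dR\min\{\Lambda_{\rm nf},R\Delta\}^{\frac d{d+2}}.\tag{9}$$

The proof applies Lemma 4 on two time scales. Put

$$L=\frac dC,\qquad s=\frac{\eta L}{8R},\qquad m=\left\lfloor\min\left\{\frac{\ln(1/C)}{15d^2},\frac{R\Delta}L\right\}\right\rfloor.$$

Then $\min\{\Lambda_{\rm nf},R\Delta\}\le16(m+1)L$. If $m<16b/\eta$, then (9) follows from (8). So assume $m\ge16b/\eta$. The choice of $m$ gives

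$$C\le1/4,\qquad e^{4md}\sqrt m\le e^{5md}\le L^{1/(d+2)}.\tag{10}$$

Define

$$S=2ms,\quad r^2=\frac{8ds}\eta,\quad K'=\left(\frac{\eta m}{16b}\right)^{\frac{d+2}2},\quad p=\frac{\eta K'}{2mL},\quad K=\left\lceil\frac1{\eta p}\right\rceil,\quad\delta=\delta(s,K).$$

By (10), $1\le K'\le L$, and so $p\le1$. Substitution gives

$$d\,\delta(S,K')=4r^2,\qquad \frac{(mL)^{d/(d+2)}}R\lesssim\delta\le smL^{-2/(d+2)}.\tag{11}$$

It suffices to derive a contradiction from the assumption $16D\le\eta d\delta$.

By Lemma 2, there is a clockless $(4R,4D,2S)$ code without feedback. Put $t_i=2is$. Independently of the system, choose $I$ uniformly from $\{m-1,\dots,2m-2\}$. Then choose $t$ uniformly from $[t_I+s,t_{I+1}]$ and $t'$ uniformly from $[t_{I+1},t_{I+2}]$. The time $t'$ is uniform on $[S,2S]$, and

$$\mathbb EN_{2S}\le2\eta mL,\qquad\mathbb E|\varepsilon_t|^2\le16D\le\eta d\delta.\tag{12}$$

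*Step 1: fed pure noise, the decoder still tracks coarsely.* Let $\tilde Y_1,\tilde Y_2,\dots$ be i.i.d. with law $Q=\sqrt{P_0P_1}/B$, independent of everything else. Put $z_k=g(\tilde Y^k)$.

There is no feedback, so the seed, $W$ and $t$ determine $N_t$ and all channel inputs. Moreover, $Q\ll P_x$ and $\sum_yQ(y)^2/P_x(y)\le B^{-2}$. By Lemma 1 and (10), $B\ge1-2C\ge e^{-4C}$. The Cauchy–Schwarz inequality and (10)–(12) give

$$\mathbb E\big[|W_t-z_{N_t}|;\ N_t\le mL\big]\le B^{-mL}\sqrt{\mathbb E|\varepsilon_t|^2}\le e^{4md}\sqrt{\eta d\delta}\le\sqrt{\eta ds}\le\frac{\eta r}2.\tag{13}$$

*Step 2: a short block passes many nearby entries of this list.* Define

$$\mathcal M=\big\{k:\ N_{t_I}\le k\le\min\{N_{t_I}+L,\ mL\},\ \ |z_k-W_{t_I}|\le r\big\}.$$

Let $\mathcal K$ consist of the $K$ smallest elements of $\mathcal M$, or of all of them if there are fewer. We have the following bounds.

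| Event | Probability at most | Reason |
|---|---|---|
| $N_{2S}>mL$ | $2\eta$ | (12) |
| $N_{t_{I+1}}-N_{t_I}>L$ | $2\eta$ | (12) |
| $\lvert W_t-W_{t_I}\rvert>r/2$ | $\eta$ | Chebyshev |
| $N_t\le mL$ and $\lvert W_t-z_{N_t}\rvert>r/2$ | $\eta$ | (13) |
| $\lvert\varepsilon_t\rvert^2>d\delta$ | $\eta$ | (12) |
| $N_t\in\mathcal K$ and $\lvert\varepsilon_t\rvert^2\le d\delta$ | $\eta$ | Lemma 4(ii) |

For the last row, condition on the seed, $\tilde Y$, $I$ and the history up to $t_I$. This fixes $\mathcal K$, and Lemma 2(i) restarts the code.

Outside these six events, $N_t\in\mathcal M\setminus\mathcal K$. Hence, with probability at least $1-8\eta$, the set $\mathcal K$ has $K$ elements, all in $[N_{t_I},N_{t_{I+1}})$.

*Step 3: a thinned list tracks too well.* Form $\mathcal S$ by keeping each integer in $[0,mL]$ independently with probability $p$. Each of the following events has probability at most $\eta$:

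- $|\mathcal S|>K'$, because $\mathbb E|\mathcal S|\le2pmL=\eta K'$;
- $|\mathcal K|=K$ and $\mathcal K\cap\mathcal S=\emptyset$, because $(1-p)^K\le e^{-1/\eta}$;
- $|W_{t'}-W_{t_I}|>r$, by Chebyshev's inequality.

Define a process $N'$ starting at $0$. At time $t_{i+1}$, it jumps to the smallest $k\in\mathcal S\cap[N_{t_i},N_{t_{i+1}})$ with $|z_k-W_{t_i}|\le r$, if there is one. Otherwise it stays constant. By the preceding bounds,

$$\mathbb P\big[|\mathcal S|\le K',\ N'_{t'}\in\mathcal S,\ |W_{t'}-z_{N'_{t'}}|\le2r\big]\ge1-11\eta.$$

Given the seed, $\tilde Y$ and $\mathcal S$, the list is fixed, and $N'$ is nondecreasing and adapted to $W$. By (11), Lemma 4(i) with parameters $S$ and $K'$ bounds the same probability by $\eta$. This contradicts $\eta=1/20$. $\blacksquare$

### E. Converse in Theorem 1 as $d\to\infty$

Let $d\ge3$, and put

$$s=\frac{\sqrt d}{2RC},\qquad t_j=js,\qquad S=(d+1)s,\qquad K_0=\lceil1/C\rceil,\qquad\delta=D/d.$$

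For large $T$, Lemma 2 turns a clockless $(R,D,T)$ code into a $(\lambda R,\lambda D,S)$ code with $\lambda\le1+1/d$. For this code,

$$C\,\mathbb EN_S\le\tfrac12d^{3/2}+O(\sqrt d).$$

All $O(\cdot)$ constants in this subsection are absolute.

Consider an observer who sees the outputs only in complete groups of $K_0$. Put $\ell_j=\lfloor N_{t_j}/K_0\rfloor$. Let $Z_0$ be the seed, and for $1\le j\le d$ let

$$Z_j=(Z_0,\ell_1,\dots,\ell_j,Y^{K_0\ell_j}),\qquad h(W_{t_j}\mid Z_j)=\frac d2\ln(2\pi e\,w_j).$$

Let $\bar w$ be the geometric mean of $w_1,\dots,w_d$. Since $\mathbb E\ell_j\le C\,\mathbb EN_S$, we have $H(\ell_j)\le1+\ln(1+\mathbb E\ell_j)=O(\ln d)$.

*Step 1: capacity bounds $\bar w$ from below.* Given $(W,Z_0)$, the index $\nu=K_0(\ell_d+1)$ is a stopping time of the output sequence, and $Y^\nu$ determines $\ell_1,\dots,\ell_d$. Compare the conditional law of $(\ell_1,\dots,\ell_d,Y^\nu)$ with the law that draws the $\ell_j$ independently from their marginals and then draws $\nu$ outputs from $Q^*$. Optional stopping gives

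$$I(W;Z_d\mid Z_0)\le\sum_{j=1}^dH(\ell_j)+C\,\mathbb E\nu\le\tfrac12d^{3/2}+O(d\ln d).\tag{14}$$

The increment $W_{t_j}-W_{t_{j-1}}$ is independent of $(W_{t_{j-1}},Z_{j-1})$. With $w_0=0$, the chain rule and the conditional entropy-power inequality give

$$I(W;Z_d\mid Z_0)\ge\sum_{j=1}^dI(W_{t_j};Z_j\mid Z_{j-1})\ge\frac d2\sum_{j=1}^d\ln\frac{w_{j-1}+s}{w_j}.$$

Since $w_d\le t_d$, the last sum is at least $\sum_j\ln(1+s/w_j)-\ln(d+1)$. The function $u\mapsto\ln(1+se^{-u})$ is convex, so (14) yields $\ln(1+s/\bar w)\le d^{-1/2}+O(d^{-1}\ln d)$. Therefore

$$R\bar w\ge(1-o(1))\frac d{2C}.\tag{15}$$

*Step 2: tracking bounds $\bar w$ from above.* Fix $j$, and let $t$ be uniform on $[t_j,t_{j+1}]$. On the event $E_\ell=\{N_{t_j}\ge K_0\ell\}$, define

$$\Phi_\ell=\exp\left(-\frac{|\varepsilon_t|^2}{8\delta}-3C(N_t-K_0\ell)\right),\qquad v_\ell=\mathbb E\big[\Phi_\ell\mid E_\ell,Z_0,Y^{K_0\ell},W_{t_j}\big].$$

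By Lemma 2(i), Lemma 5 applies to $v_\ell$ as a function of $W_{t_j}$, with the earlier source path serving as private randomness. Thus $v_\ell^4/\Gamma$ is a sub-probability density determined by $(\ell,Z_0,Y^{K_0\ell})$. Gibbs' inequality gives

$$h(W_{t_j}\mid Z_j)\le\ln\Gamma-4\,\mathbb E\ln v_{\ell_j}.$$

Let $\alpha(\ell)=\mathbb P[\ell_j=\ell]$. Since $\{\ell_j=\ell\}\subset E_\ell$,

$$\mathbb E\left[\frac{\alpha(\ell_j)\Phi_{\ell_j}}{v_{\ell_j}}\right]\le\sum_\ell\alpha(\ell)\,\mathbb E\left[\frac{\Phi_\ell}{v_\ell};E_\ell\right]\le1.$$

By Jensen's inequality, $-\mathbb E\ln v_{\ell_j}\le H(\ell_j)-\mathbb E\ln\Phi_{\ell_j}$. Hence

$$h(W_{t_j}\mid Z_j)\le\ln\Gamma+4H(\ell_j)+\frac{\mathbb E|\varepsilon_t|^2}{2\delta}+12C\big(K_0+\mathbb E[N_{t_{j+1}}-N_{t_j}]\big).$$

Average over $j=1,\dots,d$. The third term averages to at most $d/2+O(1)$, and the fourth to $O(\sqrt d)$. Since $\Gamma\le32R\delta(2\pi\delta)^{d/2}$,

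$$\frac d2\ln\bar w\le\frac d2\ln\delta+\ln(R\delta)+O(\sqrt d).$$

With (15), this gives $(R\delta)^{1+2/d}\ge(1-o(1))\,d/(2C)$. As $D=d\delta$, the proof of Theorem 1 is complete. $\blacksquare$

## V. Rate-constrained sampling with a coarse clock

The next theorem shows how fine a clock must be to change the order of the MSE.

**Theorem 3.** Let $d\ge1$ and $R\Delta\ge1$. For every binary-input discrete memoryless channel with $C>0$, and for $\star\in\{\rm fb,nf\}$,

$$D^\Delta_\star(R)\asymp_d\frac1R\min\{\Lambda_\star,R\Delta\}^{\frac d{d+2}}.$$

*Proof.* The lower bounds are (8) and (9). By Theorems 1 and 2, it remains to achieve $D\lesssim_d(R\Delta)^{d/(d+2)}/R$ without using the values of the channel outputs.

For $j\ge1$, let $\mathcal Z_j$ be a $\rho/2$-net of $\mathcal B_{\rho\sqrt j}$ with at most $(5\sqrt j)^d$ points. Concatenate $\mathcal Z_1,\mathcal Z_2,\dots$ into a list. At each tick, the decoder takes its current output as the anchor and rewinds the list. After $k\ge1$ further symbols, it outputs the anchor plus the $k$-th entry.

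Whenever the error reaches $\rho$, the encoder advances to the next entry that makes the error at most $\rho/2$. Call this a *correction*. The MSE is at most $\rho^2$.

Consider an interval between ticks whose first correction occurs at time $\sigma$. Let $J$ be its number of corrections, and let $\zeta=\max_{u\le\Delta}|W_{\sigma+u}-W_\sigma|/\rho$. Every net $\mathcal Z_j$ with $j\ge(1+\zeta)^2$ contains a suitable entry throughout the interval. The interval therefore uses at most

$$5^d\big(J+(1+\zeta)^2\big)^{(d+2)/2}$$

symbols.

Successive corrections require a displacement of at least $\rho/2$. By the strong Markov property, Brownian scaling and the Chernoff bound, $J>k$ has conditional probability at most $e^{\Delta/\rho^2}\alpha_d^k$ given the past at $\sigma$, for some $\alpha_d<1$. Together with the moments of the Brownian maximum, this bounds the conditional mean number of symbols by $c_d(1+\Delta/\rho^2)^{(d+2)/2}$.

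The expected number of intervals with a correction by time $T$ is at most $\min\{T/\Delta+1,\ 4dT/\rho^2\}$. The long-run rate is thus $\lesssim_d\rho^{-2}(1+\Delta/\rho^2)^{d/2}$. It is less than $R$ when $\rho^2=\beta_d(R\Delta)^{d/(d+2)}/R$ and $\beta_d$ is large enough. $\blacksquare$

In fixed dimension, a clock that ticks once per transmitted symbol on average therefore restores the order $1/R$ on every channel. A clock that ticks less than once per $\Lambda_\star$ symbols gains only a constant factor.

## VI. Rate-constrained event-triggered control

As in [1], [3], consider a plant whose state is $W_t$ plus the sum of the control impulses applied so far. The controller applies an impulse at each received symbol, as a function of the received string. The sensor observes the state, including the jump caused by each individual impulse, but has no feedback link. The cost is the long-run mean-square state.

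**Theorem 4.** Under the rate constraint in (2), the minimum cost of this system satisfies both conclusions of Theorem 1.

*Proof.* The negative of the accumulated impulses is a clockless estimate $\hat W_t$, and the state is $W_t-\hat W_t$. Every sensor policy is an encoding policy with feedback, so the cost is at least $D_{\rm fb}(R)$.

Conversely, the sensor recovers $W$ by subtracting the observed jumps. The feedback code of Section IV-B needs to know only which command was decoded. Append two symbols to each header. At the first, the controller applies an impulse identifying that command, and at the second it cancels this impulse. No time elapses between them, so the cost is unchanged. The rate grows by a factor of at most $1+2/n$, which is bounded and tends to $1$ as $d\to\infty$. $\blacksquare$

## VII. Conclusion

Event timing remains useful on a noisy binary-input channel even when the decoder cannot measure time. With feedback, it replaces the factor $1/C$ of deterministic sampling by $C^{-d/(d+2)}$, and no clockless code improves this order (Theorem 1). Without feedback, a logarithmic penalty is unavoidable as $C\to0$ (Theorem 2). In fixed dimension, a coarse clock changes the order only once it ticks more often than once per $\Lambda_\star$ symbols (Theorem 3). In impulse control, the plant itself supplies the feedback (Theorem 4).

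The exact constants in fixed dimension, and the effect of a limit on the peak symbol rate, remain open.

## Appendix

### A. Proof of Lemma 1

We have $C\le\max_x\mathrm{KL}(P_x\|\bar P)\le\max_x\chi^2(P_x\|\bar P)$. For either input $x$,

$$\chi^2(P_x\|\bar P)=\sum_y\frac{(P_0-P_1)^2}{2(P_0+P_1)}\le\sum_y\big(\sqrt{P_0}-\sqrt{P_1}\big)^2=2(1-B).$$

Also, $\sum_y(\sqrt{P_x}-\sqrt{Q^*})^2\le\mathrm{KL}(P_x\|Q^*)\le C$. The triangle inequality gives $2(1-B)\le4C$. $\blacksquare$

### B. Proof of Lemma 2

(i) Given $W$ and the seed, the event $\{Y^k=y^k,\ N_u\ge k\}$ has probability

$$1\{\tau_k(y^{k-1})\le u\}\prod_{i\le k}P_{X_i(y^{i-1})}(y_i).$$

For $N_u=k$, multiply by $1\{\tau_{k+1}(y^k)>u\}$. Both expressions depend on $W$ only up to time $u$, and neither event involves later outputs. So the conditioning changes neither the law of future increments nor the channel law of later symbols. The new decoder is $g(y^k,\cdot)-W_u$.

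(ii) Place as many disjoint half-open intervals of length $S$ as possible in $[0,T]$, each contained in one clock period. They cover at least $T/4$ seconds. If $\Delta=\infty$, they cover $S\lfloor T/S\rfloor$ seconds.

Pick one uniformly, and restart the code at its left endpoint $u$ as in (i), with $k=N_u$. Take the chosen interval and the history up to $u$ as the new seed. The clock reading is constant on the interval, so the new decoder is clockless. Averaging the symbol counts and the errors over the intervals gives the claim. $\blacksquare$

### C. Proof of Lemma 3

Let $U=\int_0^sf*\phi_t\,dt$, where $\phi_t$ is the density of $W_t$. Then $\sum_k\mu_k\le U$ and $\|U\|\le s\|f\|$. In particular, each $\mu_k$ has an $L^2$ density.

Let $\varphi$ be a smooth, compactly supported probability density. Put $u_k=\mu_k*\varphi$ and $U_k=u_0+\dots+u_k$, with $U_{-1}=0$. Dynkin's formula gives

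$$0\le\mathbb E\,\varphi(x-\xi_{\sigma_{k+1}})=(f*\varphi)(x)+\tfrac12\nabla^2U_k(x).$$

Multiplying by $u_k\ge0$ and integrating by parts, we get $\langle\nabla u_k,\nabla U_k\rangle\le2\langle u_k,f*\varphi\rangle$. On the other hand,

$$2\langle\nabla u_k,\nabla U_k\rangle=\|\nabla u_k\|^2+\|\nabla U_k\|^2-\|\nabla U_{k-1}\|^2.$$

Summing over $k$ gives

$$\sum_k\|\nabla u_k\|^2\le4\langle U*\varphi,f*\varphi\rangle\le4s\|f\|^2.$$

Let $\varphi$ run through an approximate identity. Plancherel's theorem and Fatou's lemma give (6). $\blacksquare$

### D. Proof of Lemma 4

(i) Apply Lemma 3 to $\xi_u=W_{s+u}$, with $\sigma_k=\min\{(\tau_k-s)_+,s\}$ and $\tau_0=0$. Here $\|f\|^2=(4\pi s)^{-d/2}$.

Write $\delta=\delta(s,K)$ and $\rho^2=d\delta$. Consider the Lipschitz vector field

$$\mathbf G(x)=\frac xd\Big(\min\{1,(\rho/|x|)^d\}-a^{-d}\Big)_+.$$

It is supported in $\mathcal B_{a\rho}$, is bounded by $\rho/d$, and has divergence $1_{\mathcal B_\rho}-a^{-d}1_{\mathcal B_{a\rho}}$. Integration by parts gives

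$$\mu_k(\mathcal B(z_k,\rho))\le a^{-d}\mu_k(\mathbb R^d)+\|\mathbf G\|\,\|\nabla\mu_k\|.$$

Since $\operatorname{vol}\mathcal B_r\le(2\pi er^2/d)^{d/2}$, we have $\|\mathbf G\|^2\le\delta(2\pi ea^2\delta)^{d/2}$. Sum over $k\in\mathcal K$, divide by $s$, and use the Cauchy–Schwarz inequality and (6). The probability in question is at most

$$a^{-d}+2\left[K\frac\delta s\left(\frac{ea^2\delta}{2s}\right)^{d/2}\right]^{1/2}=a^{-d}+\frac2{\sqrt b}\left(\frac{ea^2}{2b}\right)^{d/4}\le2a^{-d}.$$

(ii) Condition on the seed, and call the event $E$. Let $\mathbb Q$ be the law of the same system when the outputs are i.i.d. with law $Q^*$, independently of $W$.

Under $\mathbb Q$, conditioning on the outputs fixes the list $z_k=g(Y^k)$ and leaves each $\tau_k$ a stopping time of $W$. Part (i) gives $\mathbb Q[E]\le2a^{-d}$.

The event $E$ depends only on $(W,t,Y^{\lfloor d/C\rfloor})$. By the chain rule, the relative entropy of $\mathbb P$ from $\mathbb Q$ on these variables is at most $d$. Data processing then gives

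$$\mathbb P[E]\le\frac{d+\ln2}{\ln(a^d/2)}\le\frac2{\ln(a/2)}=\eta.\qquad\blacksquare$$

### E. Proof of Lemma 5

Let $\mathbb Q$ make the outputs i.i.d. with law $\bar P$, independently of everything else. Put $\mathcal L_k=\prod_{i\le k}P_{X_i}(Y_i)/\bar P(Y_i)$.

Given $W$, $t$ and the private randomness, $N_t$ is a stopping time of the outputs. By Lemma 1, $\mathcal L_k^2e^{-4Ck}$ is a $\mathbb Q$-supermartingale. Put $\psi(z)=e^{-|z|^2/(4\delta)}$, and let integrands vanish when $N_t=\infty$. A change of measure and the Cauchy–Schwarz inequality give

$$v(x)^2\le V(x)\triangleq\mathbb E_{\mathbb Q}\big[\psi(x+W_t-\hat W_t)\,e^{-2CN_t}\big].$$

We have $\|\psi\|^2=(2\pi\delta)^{d/2}$, and $|\hat\psi(\omega)|^2$ is proportional to the density of $\mathcal N(0,I/(4\delta))$. Under that law, $\mathbb E|\omega|^{-2}=4\delta/(d-2)\le4\delta$. By Plancherel's theorem, for every $z$ and every $\mu\in H^1$,

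$$\int\psi(x-z)\mu(x)\,dx\le\big(4\delta(2\pi\delta)^{d/2}\big)^{1/2}\|\nabla\mu\|.$$

Draw the starting point from any probability density $f\in L^2$. Under $\mathbb Q$, condition on the outputs and apply Lemma 3 with $\sigma_k=\min\{\tau_k,s\}$. Since $\sum_{k\ge0}e^{-4Ck}\le1+\frac1{4C}\le\frac1C$, the Cauchy–Schwarz inequality gives

$$\int fV\le\frac1s\big(4\delta(2\pi\delta)^{d/2}\big)^{1/2}C^{-1/2}\big(4s\|f\|^2\big)^{1/2}=\sqrt\Gamma\,\|f\|.$$

As $V\ge0$ and $f$ is arbitrary, $\int v^4\le\|V\|^2\le\Gamma$. $\blacksquare$

## References

[1] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," arXiv:1909.01317.

[2] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling for a class of continuous Markov processes," *IEEE Trans. Inf. Theory*, 2021, arXiv:2002.01581.

[3] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

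[4] K. Nar and T. Başar, "Sampling multidimensional Wiener processes," *Proc. IEEE CDC*, 2014.

[5] Y. Sun, Y. Polyanskiy, and E. Uysal, "Sampling of the Wiener process for remote estimation over a channel with random delay," arXiv:1707.02531.

[6] J. Pan, Y. Sun, and N. B. Shroff, "Sampling for remote estimation of the Wiener process over an unreliable channel," arXiv:2310.11037.

[7] T. Berger, "Information rates of Wiener processes," *IEEE Trans. Inf. Theory*, 1970.

[8] A. K. Gorbunov and M. S. Pinsker, "Prognostic epsilon entropy of a Gaussian message and a Gaussian source," *Probl. Inf. Transm.*, 1974.

[9] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, 2004.

[10] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, 2019.

[11] T. Cuvelier, R. Ogden, and T. Tanaka, "Minimum bitrate neuromorphic encoding for continuous-time Gauss-Markov processes," arXiv:2309.06504.

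[12] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, 1996.

[13] M. J. Khojasteh, P. Tallapragada, J. Cortés, and M. Franceschetti, "The value of timing information in event-triggered control," arXiv:1609.09594.

[14] Y. Tsividis, "Event-driven data acquisition and digital signal processing: A tutorial," *IEEE Trans. Circuits Syst. II*, 2010.

[15] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick, "Maximum overhang," arXiv:0707.0093.

[16] L. Florescu, Y. Peres, and M. Z. Rácz, "Optimal control for diffusions on graphs," arXiv:1703.09892.

[17] L. J. Schulman, "Coding for interactive communication," *IEEE Trans. Inf. Theory*, 1996.

[18] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I," *IEEE Trans. Inf. Theory*, 2006.

[19] C. A. Rogers, "Covering a sphere with spheres," *Mathematika*, 1963.

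[20] A. Feinstein, "A new basic theorem of information theory," *IRE Trans. Inf. Theory*, 1954.
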